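# The Side Constraint Sets the Step Size of SVRG in Statistical Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for SVRG under restricted strong convexity use a step size of order $1/L$, where the smoothness $L$ of one sample grows like the dimension $p$. They also impose a side constraint $\psi(\theta)\le\rho$, which is inactive at the optimum and absent from the rate. We ask whether its radius affects the speed of the algorithm, and show that it does. For Lasso, group Lasso and corrected Lasso, enlarging the feasible set lets the unmodified algorithm converge linearly with a step size polynomially larger than $1/L$. For an isotropic Gaussian Lasso with $r$ nonzero coefficients, we determine up to a factor $\log p$ how many epochs of length $m$ are needed to halve the error. The answer is $1+\min\{\sqrt r,(pr/(m\rho))^{1/3}\}$.

## 1 Introduction

In this paper we study how fast the stochastic variance reduced gradient method (SVRG) [2, 3] solves

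$$\min_{\psi(\theta)\le\rho}\ G(\theta)=F(\theta)+\lambda\psi(\theta),\qquad F(\theta)=\frac1n\sum_{i=1}^nf_i(\theta),\tag{1}$$

when the dimension $p$ exceeds the sample size $n$ and the true parameter $\theta^*$ is sparse. Our examples are:

- Lasso: $f_i(\theta)=\frac12(\langle x_i,\theta\rangle-y_i)^2$ and $\psi=\|\cdot\|_1$.
- Group Lasso: the same loss, with $\psi$ the sum of the Euclidean norms of the groups.
- Corrected Lasso [6]: the non-convex loss $f_i(\theta)=\frac12(\langle x_i,\theta\rangle-y_i)^2-\frac\mu2\|\theta\|_2^2$, with $\psi=\|\cdot\|_1$.

Qu, Li and Xu [1] analyzed SVRG on (1) under restricted strong convexity (RSC) with parameter $\sigma$. Their bound is $O((n+L/\sigma)\log(1/\epsilon))$ gradient evaluations, for $\epsilon$ above a statistical tolerance. The curvature in this bound is restricted, but the smoothness is not. For Gaussian data $L=\max_i\|x_i\|_2^2\approx p$, so the bound is of order $p$.

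This dependence looks unavoidable. For least squares,

$$\frac1n\sum_i\|(I-\beta x_ix_i^T)w\|_2^2=\|w\|_2^2+\frac\beta n\sum_i(\beta\|x_i\|_2^2-2)\langle x_i,w\rangle^2,\tag{2}$$

so a stochastic gradient step is expansive in mean square once the step size $\beta$ exceeds about $2/p$. The radius $\rho$, in contrast, looks harmless. It does not change the estimator, and it does not appear in the contraction factor of [1].

The experiments in [1] suggest a second look. Their theorem requires $\beta<1/(4L)$. Their Lasso simulations have $p=5000$, and the smallest step size in the tuning grid is $2^{-11}$. As described, every step size tried is therefore more than nine times too large for the theorem, yet the reported convergence is linear.

*Is $L$ the right constant for this algorithm, and is the radius really irrelevant to its speed?*

#### Contribution of the paper

Both answers are negative.

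First, we prove global linear convergence with $L$ replaced by roughly

$$n+L\cdot\max\Big\{\frac{\psi(\theta^*)}{\rho},\ \frac{\tau\rho}{\lambda}\Big\},$$

where $\tau$ is the RSC tolerance (Theorem 1). For the Lasso with bounded signal-to-noise ratio and the usual $\lambda$, a suitable radius lowers the cost of an epoch from $n+p$ to $n+p\,(r\log p/n)^{1/4}$. Neither the algorithm nor the estimator is changed.

Second, for the isotropic model simulated in [1], in the regime $n\gg\rho^2$, we prove upper and lower bounds that match up to $\log p$ (Theorem 2). They show that the factor $\psi(\theta^*)/\rho$ is sharp. With epochs of at least $n$ steps, halving the error costs

$$\tilde\Theta\Big(n+\min\big\{n\sqrt r,\ n^{2/3}(pr/\rho)^{1/3}\big\}\Big)\tag{3}$$

gradient evaluations. This can be polynomially less than the bound of [1], and polynomially more than the cost of the batch method.

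The mechanism is as follows. Gradient noise spreads over all $p$ coordinates, so it has large $\ell_1$ norm and small $\ell_2$ norm. The projection stops its growth by soft-thresholding every coordinate, including those that carry the signal. A larger ball needs a smaller threshold, and so damages the signal less.

#### Related work

RSC, restricted smoothness and the side constraint come from the batch theory of Agarwal, Negahban and Wainwright [4] and of Loh and Wainwright [5, 6]. There the range $\psi(\theta^*)\le\rho\lesssim\lambda/\tau$ appears as a hypothesis. Theorem 1 shows that for SVRG the position of $\rho$ inside this range matters.

To our knowledge, all earlier global analyses of single-sample proximal SVRG use step sizes $O(1/L)$, or the same with $L$ averaged over samples. This includes analyses by error bounds [8] and the recent improvement of the constant in [9]. The same holds for SAGA under RSC [7]. Poon, Liang and Schönlieb [11] obtain larger steps locally, after the support has been identified. Constants restricted to the trajectory of batch methods are studied in [10].

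Dependence on $p$ can also be reduced by changing the algorithm, through hard thresholding [12, 13] or a non-Euclidean geometry [14]. We do not claim to outperform those methods. Our subject is the standard algorithm, for which we know of no earlier result relating the radius to the rate, and no earlier lower bound of the type in Theorem 2.

Several ingredients are borrowed. Lemma 1 adapts arguments from [5, 15]. The squared soft-threshold inside our Lyapunov function is familiar from the linearized Bregman method [16]. Bounding the variance by the distance to the snapshot is as in [17]. The proof of Theorem 2 uses Lindley's recursion for queues [18].

## 2 Problem Setup and Notations

We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive constants that may change between occurrences. Let $\Omega=\{\theta:\psi(\theta)\le\rho\}$, and let $\hat\theta$ be a minimizer of (1).

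### 2.1 Assumptions on $\psi(\theta)$ and the loss

The coordinates are partitioned into groups, and $\theta_j$ is the $j$-th block of $\theta$. We take $\psi(\theta)=\sum_j\|\theta_j\|$, whose dual norm is $\psi^*(v)=\max_j\|v_j\|$. Groups of size one give the $\ell_1$ norm. The losses are

$$f_i(\theta)=\phi_i(\langle x_i,\theta\rangle)-\tfrac\mu2\|\theta\|^2,$$

where each $\phi_i'$ is 1-Lipschitz and $\mu\ge0$. Convexity is not assumed.

### 2.2 RSC and restricted smoothness

We assume that there are $\sigma,\tau>0$ and $\Lambda\ge\max\{\sigma,\mu\}$ such that, for all $\theta,\theta'\in\Omega$ and $w\in\mathbb R^p$,

$$F(\theta')-F(\theta)-\langle\nabla F(\theta),\theta'-\theta\rangle\ge\tfrac\sigma2\|\theta'-\theta\|^2-\tfrac\tau2\psi(\theta'-\theta)^2,\tag{RSC}$$

$$\frac1n\sum_i\langle x_i,w\rangle^2\le Q(w):=\Lambda\|w\|^2+\tau\psi(w)^2.\tag{RSM}$$

These are the two conditions used in the batch theory [4]. Both concern only the average over samples.

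## 3 Main Result

We analyze the same algorithm as [1]. All proofs are in the Appendix.

> **Algorithm 1 (Proximal SVRG).** Input: step size $\beta$, epoch length $m$, and $\theta^0\in\Omega$.
>
> For $s=1,2,\dots$, set $\theta_0=\tilde\theta=\theta^{s-1}$. For $k=0,\dots,m-1$, draw $i_k$ uniformly from $\{1,\dots,n\}$ and set
> $$v_k=\nabla f_{i_k}(\theta_k)-\nabla f_{i_k}(\tilde\theta)+\nabla F(\tilde\theta),$$
> $$\theta_{k+1}=\arg\min_{\theta\in\Omega}\ \tfrac12\|\theta-(\theta_k-\beta v_k)\|^2+\beta\lambda\psi(\theta).$$
> Then set $\theta^s=\frac1m\sum_{k=1}^m\theta_k$.

### 3.1 Results for general $G(\theta)$

**Definition 1 (List of notations).**

- Restricted condition number: $\kappa=\Lambda/\sigma$.
- Smoothness of one sample: $L=\max\{\Lambda,\max_i\|x_i\|^2\}$.
- Its dual-norm analogue: $L_*=\max\{\Lambda,\max_i\psi^*(x_i)^2\}$.
- Radius factor: $\gamma=\max\{3\psi(\theta^*)/\rho,\ 150\kappa\tau\rho/\lambda\}$.
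- Effective smoothness: $L_\rho=\kappa(\gamma L+\Lambda L_*/\tau)$.

**Theorem 1.** *Assume (RSC) and (RSM). Suppose that $\theta^*$ has at most $r$ nonzero groups, where $r\ge1$ and $\kappa^2\tau r\le2^{-11}\sigma$. Suppose that $\lambda>0$, $\lambda\ge4\psi^*(\nabla F(\theta^*))$ and $\gamma<1$. If $\beta\le2^{-11}/L_\rho$ and $m\ge4/(\beta\sigma)$, then for every $\theta^0\in\Omega$ and every $s$,*

$$\mathbb E\,G(\theta^s)-G(\hat\theta)\le\frac{8\kappa}{\gamma}\,2^{-s}\big(G(\theta^0)-G(\hat\theta)\big).$$

*If $\theta^0=0$, then also $\mathbb E\|\theta^s-\hat\theta\|^2\le2^{-s}\|\hat\theta\|^2$.*

We make three remarks.

1. In the examples below $\kappa=O(1)$ and $\Lambda L_*/\tau=O(n)$. An epoch then costs $O(n+\gamma L)$ gradients instead of $O(n+L)$.
2. The constraint is inactive at the optimum, since $\psi(\hat\theta)\le\gamma\rho$ by Lemma 1. Its role is to contain the instability (2) along the way.
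3. The theorem also holds if $\theta^s$ is a uniformly random inner iterate, as in the non-convex algorithm of [1].

#### 3.1.1 Sparse and group sparse regression

Let $y_i=\langle x_i,\theta^*\rangle+\xi_i$, with independent $x_i\sim N(0,\Sigma)$ and $\xi_i\sim N(0,1)$. All groups have size $q$, and $\bar q=q+\log p$. The vector $\theta^*$ has at most $r$ nonzero groups, and $\|\theta^*\|\le1$. In the two corollaries, constants may depend on the extreme eigenvalues of $\Sigma\succ0$.

**Corollary 1 (Lasso and group Lasso).** *Suppose $p\ge n\ge Cr\bar q$, and put $t=(r\bar q/n)^{1/4}$. For suitable constants, choose*

$$\lambda=C\sqrt{\bar q/n},\qquad\rho=\sqrt r/t,\qquad\beta=\frac{c}{n+tp},\qquad m=\lceil C/\beta\rceil.$$

*With probability at least $1-C/p$ over the data, Algorithm 1 reduces the expected objective gap by any factor $\epsilon\in(0,1)$ within $O\big((n+tp)\log(n/\epsilon)\big)$ gradient evaluations.*

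Statistical consistency corresponds to $t\to0$. When $p\ge n/t$, the step size exceeds the threshold in (2) by a factor of order $1/t$. The chosen radius satisfies $\rho^2\log p\le t^2n$, so it lies in the range allowed in [1].

#### 3.1.2 Linear regression with noisy covariates

Keep the model above, but suppose that each covariate vector is observed with independent $N(0,\mu I)$ noise added. The corrected Lasso uses the observed covariates in $f_i$.

**Corollary 2 (Corrected Lasso).** *For every fixed $\mu>0$, Corollary 1 holds for the corrected Lasso, with constants that also depend on $\mu$.*

Unlike [1], we do not need $\mu$ to be smaller than the restricted curvature.

### 3.2 Matching bounds for the Lasso

We now take $\psi=\|\cdot\|_1$ and $y_i=\langle x_i,\theta^*\rangle+\xi_i$, with independent $x_i\sim N(0,I_p)$ and $\xi_i\sim N(0,1)$. The vector $\theta^*$ has $r\ge1$ entries equal to $\pm1$, and its other entries are zero. The algorithm starts from $\theta^0=0$.

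**Theorem 2.** *Let $p$ exceed a universal constant, and suppose that $n\le m\le p$ and $6r\le\rho\le\sqrt n/\log^3p$. Put*

$$N=1+\min\Big\{\sqrt r,\ \Big(\frac{pr}{m\rho}\Big)^{1/3}\Big\}.$$

*(a) For any $\lambda\ge0$ and any step size $\beta\le1/(\rho\sqrt r\log^2p)$, with probability at least $1-C/p$,*

$$\|\theta^s-\theta^*\|\ge\tfrac34\|\theta^*\|\qquad\text{for all }s\le cN.$$

*(b) If $\rho\log^2p/\sqrt n\le\lambda\le1/32$ and $\beta=1/(mN\log p)$, then with probability at least $1-C/p$,*

$$\|\theta^s-\theta^*\|\le2\max\big\{e^{-s/(4N\log p)},\,32\lambda\big\}\|\theta^*\|\qquad\text{for all }s\le p.$$

To interpret the theorem, take $\lambda=1/\log p$. This value is admissible in (b), and Lemma 1 gives $\|\hat\theta-\theta^*\|=o(\|\theta^*\|)$.

1. Halving the error takes between $cN$ and $CN\log p$ epochs. The cost $mN$ is smallest at $m=n$, which gives (3). The lower bound is for the step sizes in (a), a range that extends beyond $1/n$ and hence beyond both $1/m$ and $1/p$.
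2. Theorem 1 applies here with $\gamma=3r/\rho$. It shows that a bounded number of epochs of length $O(n+pr/\rho)$ suffices. If $r\to\infty$ and $n\le m=o(pr/\rho)$, part (a) shows that no bounded number suffices. So the factor $\psi(\theta^*)/\rho$ in Theorem 1 cannot be improved.
3. By (10) below, one batch proximal gradient step of size one already has error at most $2\lambda\|\theta^*\|$. On this well-conditioned design, the ranking of SVRG and the batch method suggested in [1] is reversed.

For example, take $r=n^{1/3}$, $\rho=6r$ and $p=n^2$. The bound of [1] is of order $n$ passes over the data. SVRG actually needs $\tilde\Theta(n^{1/6})$ passes, and the batch method needs one.

## 4 Conclusion and future work

A side constraint that leaves the estimator unchanged can still determine the usable step size of SVRG. We proved a general linear rate with explicit dependence on the radius, and matching bounds in a model case. We have not shown that the term $\tau\rho/\lambda$ in $\gamma$ is necessary. Matching bounds for correlated designs, and extensions to SCAD and the nuclear norm, also remain open.

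## Appendix: Proofs

We write $\mathbb E_k$ for expectation over $i_k$ given the past. The optimality conditions of the inner step are

$$\theta_k-\beta v_k-\theta_{k+1}=h_kz_{k+1},\qquad z_{k+1}\in\partial\psi(\theta_{k+1}),\qquad h_k\ge\beta\lambda,\tag{4}$$

with $h_k=\beta\lambda$ unless $\psi(\theta_{k+1})=\rho$. Thus the step is blockwise soft-thresholding at level $h_k$.

### A.1 SVRG with general objective function

Adding (RSC) to its mirror image, and applying Cauchy–Schwarz with (RSM), gives for $\theta,\theta'\in\Omega$

$$\begin{aligned}\langle\nabla F(\theta)-\nabla F(\theta'),\theta-\theta'\rangle&\ge\sigma\|\theta-\theta'\|^2-\tau\psi(\theta-\theta')^2,\\ |\langle\nabla F(\theta)-\nabla F(\theta'),w\rangle|&\le2\sqrt{Q(\theta-\theta')Q(w)}.\end{aligned}\tag{5}$$

Throughout this subsection the hypotheses of Theorem 1 hold. In particular $\theta^*\in\Omega$ and $150\tau\rho\le\lambda$.

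**Lemma 1.** *We have $\psi(\hat\theta)\le3\psi(\theta^*)\le\gamma\rho$ and $\|\hat\theta-\theta^*\|\le2\lambda\sqrt r/\sigma$. The vector $\hat z=-\nabla F(\hat\theta)/\lambda$ belongs to $\partial\psi(\hat\theta)$. The set $J=\{j:\|\hat z_j\|>3/4\}$ contains the support of $\hat\theta$ and satisfies $\tau|J|\le\sigma/8$.*

*Proof.* Put $d=\hat\theta-\theta^*$. Optimality gives $\langle\nabla F(\hat\theta),d\rangle\le\lambda(\psi(\theta^*)-\psi(\hat\theta))$. Both $\tau\psi(d)$ and $\psi^*(\nabla F(\theta^*))$ are at most $\lambda/4$, so (5) yields

$$\sigma\|d\|^2\le\tfrac\lambda2\psi(d)+\lambda\big(\psi(\theta^*)-\psi(\hat\theta)\big).$$

Using $\psi(d)\le\psi(\hat\theta)+\psi(\theta^*)$, we get $\psi(\hat\theta)\le3\psi(\theta^*)<\rho$. Hence $\hat z\in\partial\psi(\hat\theta)$, and $J$ contains the support of $\hat\theta$.

Sparsity of $\theta^*$ gives $\psi(\theta^*)-\psi(\hat\theta)\le2\sqrt r\|d\|-\psi(d)$. Therefore

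$$\sigma\|d\|^2+\tfrac\lambda2\psi(d)\le2\lambda\sqrt r\|d\|.$$

It follows that $\|d\|\le2\lambda\sqrt r/\sigma$ and $\psi(d)\le4\sqrt r\|d\|$, and so $Q(d)\le8\kappa r\lambda^2/\sigma$.

Let $w_j=\hat z_j/\|\hat z_j\|$ on $J$ and $w_j=0$ elsewhere. By (5),

$$\tfrac\lambda2|J|\le\langle\nabla F(\theta^*)-\nabla F(\hat\theta),w\rangle\le2\sqrt{Q(d)(\Lambda|J|+\tau|J|^2)}.$$

Thus $|J|\le128\kappa r(\Lambda+\tau|J|)/\sigma$. This gives $|J|\le256\kappa^2r\le\sigma/(8\tau)$. ∎

Write $\Delta=\theta-\hat\theta$, and define the convex functions

$$D(\theta)=\psi(\theta)-\langle\hat z,\theta\rangle,\qquad\mathcal E(\theta)=\tfrac\sigma2\|\Delta\|^2+\tfrac{\gamma\lambda}2D(\theta).$$

Each block contributes a nonnegative amount to $D$, and $\psi(\theta_{J^c})\le4D(\theta)$. For $\theta\in\Omega$ we have $\psi(\Delta)^2\le2|J|\|\Delta\|^2+2\rho\,\psi(\theta_{J^c})$. Hence

$$\tau\psi(\Delta)^2\le\tfrac\sigma4\|\Delta\|^2+8\tau\rho D(\theta),\qquad Q(\Delta)\le2\Lambda\|\Delta\|^2+8\tau\rho D(\theta)\le4\kappa\mathcal E(\theta).\tag{6}$$

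The objective gap equals $[F(\theta)-F(\hat\theta)-\langle\nabla F(\hat\theta),\Delta\rangle]+\lambda D(\theta)$. The bracket is bounded below by (RSC), and above by $Q(\Delta)$ after integrating (5). With (6), this gives

$$\tfrac34\mathcal E(\theta)\le G(\theta)-G(\hat\theta)\le\tfrac{6\kappa}\gamma\mathcal E(\theta).\tag{7}$$

The usual Lyapunov function is $\frac12\|\Delta\|^2$. We replace it by one that discounts small blocks outside $J$. With $B=\tau\rho/\Lambda$, let

$$V(\theta)=\frac12\|\Delta_J\|^2+\frac12\sum_{j\notin J}\Big[\gamma\|\theta_j\|^2+(1-\gamma)(\|\theta_j\|-B)_+^2\Big].$$

This function is convex, and $0\le V(\theta)\le\frac12\|\Delta\|^2$. Its gradient is $P(\theta)-\hat\theta$, where $P(\theta)_j=t_j\theta_j$ for some $t_j\in[\gamma,1]$. The difference $\theta-P(\theta)$ vanishes on $J$, and its other blocks have norm at most $\min\{B,\|\theta_j\|\}$.

The next lemma is where a large radius is used.

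**Lemma 2.** *Let $g_k=v_k-\nabla F(\hat\theta)$. Then*

$$V(\theta_{k+1})+\beta\gamma\lambda D(\theta_{k+1})\le V(\theta_k-\beta g_k).$$

*Proof.* Write $z=z_{k+1}$ and $P=P(\theta_{k+1})$. By (4) and convexity of $V$,

$$V(\theta_k-\beta g_k)-V(\theta_{k+1})\ge\beta\lambda\langle z-\hat z,P-\hat\theta\rangle+(h_k-\beta\lambda)\langle z,P-\hat\theta\rangle.$$

Each block of $P$ is a positive multiple of the corresponding block of $\theta_{k+1}$, so $\langle z,P\rangle=\psi(P)$. Therefore

$$\langle z-\hat z,P-\hat\theta\rangle=D(P)+\psi(\hat\theta)-\langle z,\hat\theta\rangle\ge\gamma D(\theta_{k+1}).$$

If $h_k>\beta\lambda$, then $\psi(\theta_{k+1})=\rho$. In that case $\langle z,P-\hat\theta\rangle\ge\gamma\rho-\psi(\hat\theta)\ge0$ by Lemma 1. ∎

**Lemma 3.** *Let $\theta\in\Omega$ and $\psi^*(d)\le B/2$. Then*

$$V(\theta+d)\le V(\theta)+\langle\nabla V(\theta),d\rangle+\frac\gamma2\|d\|^2+\frac{3\Lambda}{2\tau}\psi^*(d)^2,$$

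$$\langle\nabla V(\theta),\nabla F(\theta)-\nabla F(\hat\theta)\rangle\ge\mathcal E(\theta)-\gamma\lambda D(\theta).$$

*Proof.* If $j\notin J$ and $\|\theta_j\|\le B/2$, then $\theta_j$ and $\theta_j+d_j$ both lie in the ball of radius $B$. On that ball the block function is $\frac\gamma2\|\cdot\|^2$. There are at most $|J|+2\rho/B\le3\Lambda/\tau$ other blocks, and every block function is 1-smooth. This proves the first inequality.

For the second, write $\nabla V(\theta)=\Delta-\nu$ with $\nu=\theta-P(\theta)$. Then

$$Q(\nu)\le(\Lambda B+\tau\rho)\psi(\theta_{J^c})\le8\tau\rho D(\theta).$$

By (5) and (6), the inner product is at least

$$\sigma\|\Delta\|^2-\tau\psi(\Delta)^2-\frac{Q(\Delta)}{8\kappa}-8\kappa Q(\nu)\ge\frac\sigma2\|\Delta\|^2-73\kappa\tau\rho D(\theta).$$

Finally, $73\kappa\tau\rho\le\gamma\lambda/2$. ∎

**Proof of Theorem 1.** We can write $\nabla f_i(\theta)-\nabla f_i(\hat\theta)=\alpha_ix_i-\mu\Delta$ with $|\alpha_i|\le|\langle x_i,\Delta\rangle|$. The mean square of this vector over $i$ is at most $4LQ(\Delta)$ in the Euclidean norm, and at most $4L_*Q(\Delta)$ in the norm $\psi^*$. Its $\psi^*$-norm is always at most $2L_*\psi(\Delta)\le4L_*\rho$.

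Apply these bounds and (6) to the three terms of

$$g_k=[\nabla f_{i_k}(\theta_k)-\nabla f_{i_k}(\hat\theta)]-[\nabla f_{i_k}(\tilde\theta)-\nabla f_{i_k}(\hat\theta)]+[\nabla F(\tilde\theta)-\nabla F(\hat\theta)].$$

We obtain $\psi^*(\beta g_k)\le12\beta L_*\rho\le B/2$, and

$$\mathbb E_k\|g_k\|^2\le96\kappa L\big(\mathcal E(\theta_k)+\mathcal E(\tilde\theta)\big),\qquad\mathbb E_k\psi^*(g_k)^2\le96\kappa L_*\big(\mathcal E(\theta_k)+\mathcal E(\tilde\theta)\big).$$

Let $W=V+\beta\gamma\lambda D$. We have $\mathbb E_kg_k=\nabla F(\theta_k)-\nabla F(\hat\theta)$ and $144\beta L_\rho\le1/8$. Lemmas 2 and 3 therefore give

$$\mathbb E_kW(\theta_{k+1})\le W(\theta_k)-\tfrac{7\beta}8\mathcal E(\theta_k)+\tfrac\beta8\mathcal E(\tilde\theta).\tag{8}$$

Since $L_\rho\ge\sigma^2/\tau\ge\sigma$, we have $2\beta\le1/\sigma$, and so $0\le W\le\mathcal E/\sigma$. Sum (8) over $k=0,\dots,m$, where the last step is taken only in the analysis. Conditionally on $\tilde\theta$,

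$$\frac1m\sum_{k=1}^m\mathbb E\,\mathcal E(\theta_k)\le\Big(\frac8{7\beta m\sigma}+\frac17\Big)\mathcal E(\tilde\theta)\le\frac12\mathcal E(\tilde\theta).$$

By convexity, $\mathbb E\,\mathcal E(\theta^s)\le2^{-s}\mathcal E(\theta^0)$. The first claim follows from (7), and the second from $D(0)=0$. ∎

### A.2 Matching bounds for the Lasso

Let $\ell=\log p$, $M=3\sqrt\ell$ and $S=\operatorname{supp}\theta^*$. By symmetry we may assume $\theta_j^*=1$ on $S$. The notation $o(\cdot)$ refers to $p\to\infty$, uniformly in all other parameters.

We use the matrix deviation inequality [20]. Let $A$ be an $n\times p$ standard Gaussian matrix, $g\sim N(0,I_p)$, and $K\subset\mathbb R^p$ bounded. With probability at least $1-2e^{-t^2}$,

$$\sup_{w\in K}\big|\|Aw\|-\sqrt n\|w\|\big|\le C\Big(\mathbb E\sup_{w\in K}|\langle g,w\rangle|+t\sup_{w\in K}\|w\|\Big).\tag{9}$$

**Lemma 4.** *Let $\delta=C\rho\sqrt{\ell/n}=o(1)$. The following hold with probability at least $1-C/p$. Every $x_i$ satisfies $\|x_i\|_\infty\le M$ and $\|x_i\|^2\le2p$, and has at least $p/2$ entries of magnitude at least $1/2$. For all $\theta\in\Omega$ and $\|w\|_1\le2\rho$,*

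$$\|\nabla F(\theta)-(\theta-\theta^*)\|_\infty\le\delta,\tag{10}$$

$$\tfrac12\|w\|-\delta\le\frac1n\sum_i|\langle x_i,w\rangle|\le\Big(\frac1n\sum_i\langle x_i,w\rangle^2\Big)^{1/2}\le\|w\|+\delta.\tag{11}$$

*Proof.* The claims about $x_i$ follow from Gaussian, chi-square and binomial tail bounds. By Bernstein's inequality, all entries of $\frac1n\sum_ix_ix_i^T-I$ and $\frac1n\sum_i\xi_ix_i$ have magnitude at most $C\sqrt{\ell/n}$. This gives (10). The last inequality in (11) is (9) for the $\ell_1$ ball.

For the first inequality we argue as in [21]. Consider

$$\sup_{\|w\|_1\le1}\Big|\frac1n\sum_i|\langle x_i,w\rangle|-\sqrt{2/\pi}\,\|w\|\Big|.$$

By symmetrization and contraction, its mean is at most $4\,\mathbb E\|\frac1n\sum_ix_i\|_\infty\le C\sqrt{\ell/n}$. It is $n^{-1/2}$-Lipschitz in the data, so Gaussian concentration finishes the proof. ∎

From now on, fix data satisfying Lemma 4. Within an epoch, put

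$$w_k=\theta_k-\tilde\theta,\qquad a_k=\langle x_{i_k},w_k\rangle,\qquad\bar a_k=\mathbb E_k|a_k|,\qquad u_k=(\mathbb E_ka_k^2)^{1/2}.$$

Then $|a_k|\le2M\rho$ and

$$v_k=\nabla F(\tilde\theta)+a_kx_{i_k}=\nabla F(\theta_k)+\zeta_k,$$

where $\mathbb E_k\zeta_k=0$. For any $y$ determined by the past with $\|y\|_1\le1$,

$$|\langle y,\zeta_k\rangle|\le4M^2\rho,\qquad\mathbb E_k\langle y,\zeta_k\rangle^2\le M^2u_k^2.\tag{12}$$

**Lemma 5.** *(i) Let $e_0,\dots,e_{m-1}$ be martingale differences with $|e_k|\le\omega$. With probability at least $1-p^{-6}$, every interval $I$ satisfies*

$$\sum_{k\in I}e_k\le\frac1\omega\sum_{k\in I}\mathbb E_ke_k^2+8\omega\ell.$$

*(ii) If $Z_{k+1}\le(Z_k+d_k)_+$ for all $k$, then for $k'<k$,*

$$Z_k\le\max\Big\{Z_{k'}+\sum_{i=k'}^{k-1}d_i,\ \max_{k'<l\le k}\sum_{i=l}^{k-1}d_i\Big\}.$$

*Proof.* Part (i) is Freedman's argument [19]. Since $e^x\le1+x+x^2$ for $x\le1$, the variable $\exp\sum_{k\in I}(e_k/\omega-\mathbb E_ke_k^2/\omega^2)$ has mean at most one. Apply Markov's inequality and a union bound over at most $p^2$ intervals. Part (ii) follows by induction. ∎

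We apply part (i) to at most $3p$ sequences in each of at most $p$ epochs. The total failure probability is at most $3p^{-4}$.

**Proof of Theorem 2(a).** We show that moving away from the snapshot forces thresholds that cancel further progress.

*Step 1: noise forces a threshold.* Let $b=4\rho/p$ and

$$U(\theta)=\frac1p\sum_j\Big(\sqrt{\theta_j^2+b^2}-b\Big).$$

This function is convex and $1/p$-Lipschitz in $\ell_1$. On $\Omega$ it satisfies $0\le U\le\rho/p$. By (10), $\|\nabla F(\theta)\|_1\le p/2$ on $\Omega$.

Put $\iota_k=U(\theta_k-\beta a_kx_{i_k})-U(\theta_k)$. Thresholding moves each coordinate by at most $h_k$, so

$$h_k\ge\iota_k-\beta+U(\theta_k)-U(\theta_{k+1}).\tag{13}$$

Let $R_k=\mathbb E_k[\iota_k+\beta a_k\langle\nabla U(\theta_k),x_{i_k}\rangle]\ge0$ be the mean Taylor remainder. Since $\mathbb E_k[a_kx_{i_k}]=\nabla F(\theta_k)-\nabla F(\tilde\theta)$, we have $\mathbb E_k\iota_k\ge R_k-\beta$.

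Feasibility implies $|\theta_{k,j}|\le b$ for at least $3p/4$ coordinates. For every $i$, at least $p/4$ of these also have $|x_{ij}|\ge1/2$. The second derivative of $\sqrt{t^2+b^2}$ is at least $c/b$ on $[-2b,2b]$. At a point of $[-b,b]$, its Taylor remainder for an increment $t$ is therefore at least $c\chi(|t|)$, where $\chi(t)=t^2/(b+t)$.

The function $\chi$ is increasing and convex, with $\chi(t/2)\ge\chi(t)/4$. Jensen's inequality gives

$$R_k\ge c\,\chi(\beta\bar a_k).\tag{14}$$

By (11), $u_k\le2\bar a_k+1$ and $\bar a_k\le3\rho$. Both $b$ and $\beta\rho$ are at most $1/(\sqrt r\ell^2)$. Hence

$$\beta^2u_k^2\le8(b+3\beta\rho)\chi(\beta\bar a_k)+2\beta^2\le\frac{C(R_k+\beta)}{\sqrt r\,\ell^2}.\tag{15}$$

*Step 2: the threshold acts on the signal.* For $j\in S$, let

$$Z_{k,j}=\big((\theta_{k,j})_+-(\tilde\theta_j)_+-U(\theta_k)\big)_+,\qquad\bar Z_k=\frac1r\sum_{j\in S}Z_{k,j}.$$

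Note that $\bar Z_0=0$. If $Z_{k+1,j}>0$, then $\theta_{k+1,j}>0$. In that case (4) and (10) give

$$\theta_{k+1,j}\le(\theta_{k,j})_++2\beta-\beta\zeta_{k,j}-h_k.$$

Combining this with (13), we get in all cases

$$Z_{k+1,j}\le(Z_{k,j}+4\beta-R_k+e_{k,j})_+,\qquad e_{k,j}=-\beta\zeta_{k,j}-(\iota_k-\mathbb E_k\iota_k).$$

Since $|\iota_k|\le\beta M|a_k|$, (12) and (15) imply

$$|e_{k,j}|\le\frac C{\sqrt r\,\ell},\qquad\mathbb E_ke_{k,j}^2\le\frac{C(R_k+\beta)}{\sqrt r\,\ell}.$$

Apply Lemma 5(i) with $\omega$ a large constant times $1/(\sqrt r\ell)$. On every interval,

$$\sum_ke_{k,j}\le\tfrac12\sum_k(R_k+\beta)+C/\sqrt r.$$

Now apply Lemma 5(ii) and average over $j$. For $k'\le k$,

$$\bar Z_k\le\bar Z_{k'}+\max_{k'\le l\le k}\sum_{i=l}^{k-1}\Big(5\beta-\frac{R_i}2\Big)+\frac C{\sqrt r}.\tag{16}$$

*Step 3: progress limits itself.* Taking $k'=0$ in (16) gives $\bar Z_k\le5\beta m+C/\sqrt r$.

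For a second bound, note that $|w_{k,j}|\ge Z_{k,j}$. So (11) gives $\bar a_k\ge\frac12\sqrt r\,\bar Z_k-1$. Let $z_*=A(1+\sqrt{b/\beta})/\sqrt r$ for a constant $A\ge4$. If $\bar Z_k>z_*$, then $\bar a_k\ge\frac A4(1+\sqrt{b/\beta})$, and hence $\chi(\beta\bar a_k)\ge A\beta/8$. By (14), we can fix $A$ so that this implies $R_k\ge10\beta$.

Let $k'$ be the last index not exceeding $k$ with $\bar Z_{k'}\le z_*$. Every summand in (16) with $i>k'$ is nonpositive. Thus $\bar Z_k\le z_*+5\beta+C/\sqrt r$.

Combine the two bounds using $\min\{x,y\}\le x^{1/3}y^{2/3}$. The step size cancels:

$$\bar Z_k\le C\min\Big\{\beta m,\sqrt{\frac b{\beta r}}\Big\}+\frac C{\sqrt r}\le C\Big(\frac{m\rho}{pr}\Big)^{1/3}+\frac C{\sqrt r}\le\frac C{N-1}.$$

*Step 4: summing over epochs.* The function $\pi(\theta)=\frac1r\sum_{j\in S}(\theta_j)_+$ is convex, and $\pi(\theta_k)\le\pi(\tilde\theta)+\bar Z_k+\rho/p$. Since $\rho/p\le1/\sqrt r$, we get $\pi(\theta^s)\le Cs/(N-1)$.

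If $1\le s\le cN$ with $c$ small, then $N\ge2$ and $\pi(\theta^s)\le1/4$. The claim follows from $\|\theta-\theta^*\|\ge\sqrt r(1-\pi(\theta))$. ∎

**Proof of Theorem 2(b).** Let $\eta=\beta m=1/(N\ell)$ and $d_s=\max\{(1-\eta/4)^s,32\lambda\}$. For $d\in[32\lambda,1]$, define

$$u=4\eta d\sqrt r,\qquad\omega=4\beta M^2(\rho+u^2/\lambda),\qquad\Gamma=\Gamma(d)=8\omega\ell.$$

Since $N\le2\sqrt r$, we have $\rho\ell/\sqrt n\le u\le\rho$. Direct substitution gives $\Gamma\rho/u^2\le C\eta$ and $\Gamma/(\eta\lambda)\le C\ell^2\rho^2/(n\lambda^2)\le C/\ell^2$. Thus

$$\rho^2\ell^2\le mu^2,\quad\delta=o(\min\{u,\lambda\}),\quad\Gamma\rho=o(u^2),\quad\Gamma=o(\min\{u,\eta\lambda\}).\tag{17}$$

We prove by induction that

$$\|(\theta^s-\theta^*)_S\|_\infty\le d_s,\qquad\|\theta^s_{S^c}\|_\infty\le2\Gamma(d_s).\tag{18}$$

This suffices, because it gives $\|\theta^s-\theta^*\|\le\sqrt r\,d_s+\sqrt{2\Gamma(d_s)\rho}\le2\sqrt r\,d_s$. It holds for $s=0$. Consider an epoch whose snapshot satisfies (18), and write $d=d_s$ and $\nu_k=(\theta_k)_{S^c}$.

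*Step 1: a stopping time.* Let $T$ be the first $k\le m$ at which $\|(w_k)_S\|_\infty>2\eta d$ or $\|\nu_k\|_\infty>3\Gamma$. Set $T=m$ if there is no such $k$. For $k<T$, (11) and (17) give

$$u_k\le u/2+\sqrt{10\Gamma\rho}+\delta\le u.$$

Apply Lemma 5(i) to the sequences $\pm\beta\zeta_{k,j}$ and $-\beta\langle\nu_k,\zeta_k\rangle/\rho$, stopped at $T$. By (12), each of them satisfies

$$\sum_{k\in I}e_k\le|I|\beta\lambda/4+\Gamma\qquad\text{for all intervals }I\subset[0,T).\tag{19}$$

Applied to $a_k^2-u_k^2$ with the bound $4M^2\rho^2$, the same lemma gives

$$\sum_{k<T}a_k^2\le2mu^2+C\rho^2\ell^2\le Cmu^2.\tag{20}$$

*Step 2: coordinates outside $S$.* For $j\notin S$, (4) and (10) give

$$(\pm\theta_{k+1,j})_+\le\big((\pm\theta_{k,j})_++\beta\delta-\beta\lambda\mp\beta\zeta_{k,j}\big)_+.$$

By (19) and Lemma 5(ii),

$$\|\nu_k\|_\infty\le\Gamma+(2\Gamma-k\beta\lambda/2)_+\qquad(k\le T).\tag{21}$$

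*Step 3: the total threshold.* Let $H=\sum_{k<T}h_k$. For $k<T$ and $j\in S$,

$$|\theta_{k+1,j}|\le|\theta_{k,j}|+\beta|v_{k,j}|\le2+o(1)\le3.$$

So $h_k>\beta\lambda$ forces $\|\nu_{k+1}\|_1\ge\rho-3r\ge\rho/2$. Outside $S$, the entries of $\nabla F(\tilde\theta)$ have magnitude at most $2\Gamma+\delta\le u$. We now bound $H$ in two ways.

The first uses the largest entry of $\nu_{k+1}$:

$$h_k\le\beta\lambda+\beta(u+M|a_k|)+\|\nu_k\|_\infty-\|\nu_{k+1}\|_\infty.$$

This also holds when $\nu_{k+1}=0$, since then $h_k=\beta\lambda$. Summing and using (20) gives $H\le2\eta\lambda+C\eta Mu$.

The second uses the Euclidean norm. Soft-thresholding satisfies

$$\|\nu_{k+1}\|^2+2h_k\|\nu_{k+1}\|_1\le\|\nu_k-\beta(v_k)_{S^c}\|^2.$$

Also $(h_k-\beta\lambda)\rho\le2h_k\|\nu_{k+1}\|_1$, and $-\langle\nu_k,\nabla F(\theta_k)\rangle\le\delta\rho$ by (10). Therefore

$$(h_k-\beta\lambda)\rho\le\|\nu_k\|^2-\|\nu_{k+1}\|^2+2\beta\delta\rho-2\beta\langle\nu_k,\zeta_k\rangle+\beta^2p(2u^2+4a_k^2).$$

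Sum this, using $\|\nu_0\|^2\le2\Gamma\rho$, (17), (19) and (20). The result is $H\le2\eta\lambda+C\eta^2pu^2/(m\rho)$.

Substituting $u=4\eta d\sqrt r$ in both bounds gives

$$H\le2\eta\lambda+C\eta d\min\Big\{\eta\sqrt{r\ell},\ \frac{\eta^3pr}{m\rho}\Big\}\le\frac{\eta d}8.$$

Here the minimum is at most $\ell^{-1/2}$ by the definition of $N$, and $\lambda\le d/32$.

*Step 4: coordinates in $S$.* Sum the updates of a coordinate $j\in S$, and use (10) and (19). For $k\le T$,

$$|w_{k,j}+k\beta(\tilde\theta_j-\theta_j^*)|\le2\eta^2d+\eta\delta+\eta\lambda/4+\Gamma+H\le\eta d/4.\tag{22}$$

Hence $|w_{k,j}|\le\frac54\eta d$. Together with (21), this shows that neither stopping condition occurs, so $T=m$.

Averaging (22) over $k=1,\dots,m$ gives

$$|\theta_j^{s+1}-\theta_j^*|\le(1-\eta/2)d+\eta d/4\le d_{s+1}.$$

Averaging (21) gives

$$\|\theta^{s+1}_{S^c}\|_\infty\le\Gamma+8\Gamma^2/(\eta\lambda)=(1+o(1))\Gamma(d_s).$$

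This is at most $2\Gamma(d_{s+1})$, because $\Gamma(d_{s+1})\ge(1-\eta/4)^2\Gamma(d_s)$. So (18) holds for $s+1$. ∎

### A.3 Proof of corollaries

We treat both corollaries together, with $\mu=0$ in the first. Let $x_i$ denote the observed covariates, which have covariance $\Sigma_\mu=\Sigma+\mu I$. Apply (9) to $K=\Sigma_\mu^{1/2}\{\psi\le1\}$. With probability at least $1-2/p$, for all $w$,

$$\Big|\Big(\frac1n\sum_i\langle x_i,w\rangle^2\Big)^{1/2}-\|\Sigma_\mu^{1/2}w\|\Big|\le C\sqrt{\bar q/n}\;\psi(w).$$

For nonnegative numbers, $|a-b|\le e$ implies

$$(1-\alpha)b^2-e^2/\alpha\le a^2\le2b^2+2e^2\qquad\text{for every }\alpha\in(0,1).$$

Choose $\alpha$ so that $(1-\alpha)(\sigma_{\min}(\Sigma)+\mu)=\mu+\sigma_{\min}(\Sigma)/2$. Then (RSC) and (RSM) hold with $\sigma=\sigma_{\min}(\Sigma)/2$, $\Lambda=2\sigma_{\max}(\Sigma_\mu)$ and $\tau=C\bar q/n$.

Gaussian tail bounds give $L\le Cp$ and $L_*\le C\bar q$. Each unit-vector marginal of $\nabla F(\theta^*)$ is an average of $n$ independent centered variables with bounded sub-exponential norm. Bernstein's inequality, on a $1/2$-net of the unit sphere of each group, gives $\psi^*(\nabla F(\theta^*))\le C\sqrt{\bar q/n}$. All these bounds hold with probability at least $1-C/p$.

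With the stated $\lambda$ and $\rho$, we have $\psi(\theta^*)/\rho\le t$ and $\tau\rho/\lambda\asymp t$. Thus $\gamma\asymp t$ and $L_\rho\le C(n+tp)$. The conditions $\gamma<1$ and $\kappa^2\tau r\le2^{-11}\sigma$ follow from $n\ge Cr\bar q$. Since $t\ge n^{-1/4}$, Theorem 1 gives the required reduction in $O(\log(n/\epsilon))$ epochs, each costing $O(n+tp)$ gradients. ∎

## References

[1] C. Qu, Y. Li, H. Xu. Linear convergence of SVRG in statistical estimation. arXiv:1611.01957, 2016.

[2] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

[3] L. Xiao, T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM J. Optim.* 24, 2014.

[4] A. Agarwal, S. Negahban, M. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.* 40, 2012.

[5] P.-L. Loh, M. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *JMLR* 16, 2015.

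[6] P.-L. Loh, M. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40, 2012.

[7] C. Qu, Y. Li, H. Xu. SAGA and restricted strong convexity. arXiv:1702.05683, 2017.

[8] P. Gong, J. Ye. Linear convergence of variance-reduced stochastic gradient without strong convexity. arXiv:1406.1102, 2014.

[9] Y. Lei, Z. Wang, X. Yuan. Learning theory of the SVRG: generalization and convergence analysis. arXiv:2605.28513, 2026.

[10] F. Chaudhry, A. Monod, K. Yano. Trajectory-restricted optimization conditions and geometry-aware linear convergence. arXiv:2604.17067, 2026.

[11] C. Poon, J. Liang, C.-B. Schönlieb. Local convergence properties of SAGA/Prox-SVRG and acceleration. arXiv:1802.02554, 2018.

[12] X. Li, R. Arora, H. Liu, J. Haupt, T. Zhao. Nonconvex sparse learning via stochastic optimization with progressive variance reduction. arXiv:1605.02711, 2016.

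[13] J. Shen, P. Li. A tight bound of hard thresholding. arXiv:1605.01656, 2016.

[14] A. Agarwal, S. Negahban, M. Wainwright. Stochastic optimization and sparse statistical recovery: an optimal algorithm for high dimensions. arXiv:1207.4421, 2012.

[15] P. Bickel, Y. Ritov, A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37, 2009.

[16] W. Yin. Analysis and generalizations of the linearized Bregman method. *SIAM J. Imaging Sci.* 3, 2010.

[17] S. Reddi, A. Hefny, S. Sra, B. Póczos, A. Smola. Stochastic variance reduction for nonconvex optimization. *ICML*, 2016.

[18] D. Lindley. The theory of queues with a single server. *Proc. Cambridge Philos. Soc.* 48, 1952.

[19] D. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

[20] C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.

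[21] Y. Plan, R. Vershynin. Dimension reduction by random hyperplane tessellations. *Discrete Comput. Geom.* 51, 2014.
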